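# The Power Cost of Invariant Rejection Sizes in Conformalized Multiple Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ECOT framework of Huo, Wu, Zou and Ren controls the false discovery rate (FDR) with scores that may depend on all the data in any way. We show that this freedom does not make it complete. We construct feature-selection problems with i.i.d. test data on which a simple distribution-free procedure has power tending to one, while every ECOT procedure at level $\alpha$ has worst-case power at most $\alpha+o(1)$. In a second example the gap persists however many labelled null samples are added. We also determine the order of the worst case. With $n$ labelled nulls and $m$ test points, let $\Lambda=\min\{m,\alpha(n+1)\}$. Consider families with at most 5% expected non-nulls on which some symmetric, distribution-free procedure has power at least $1/2$. For large $\Lambda$, the minimax power of ECOT over the least favourable such family has order $\alpha+\log\log\Lambda/\log\Lambda$.

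## 1 Introduction

Conformalized multiple testing turns a learning algorithm into a list of discoveries with a finite-sample error guarantee. The analyst has $n$ labelled null samples, $n_1\ge0$ labelled non-null samples and $m$ test samples, indexed by $\mathcal L_0$, $\mathcal L_1$ and $\mathcal U$. Each test covariate $X_j$ has an unobserved label $Y_j\in\{0,1\}$, and these labels divide $\mathcal U$ into nulls $\mathcal H_0$ and non-nulls $\mathcal H_1$. For a rejection set $\mathcal R\subseteq\mathcal U$, put
$$
\mathrm{FDP}=\frac{|\mathcal R\cap\mathcal H_0|}{1\vee|\mathcal R|},\qquad
\mathrm{TPP}=\frac{|\mathcal R\cap\mathcal H_1|}{1\vee|\mathcal H_1|}.
$$
The aim is to make $\mathrm{Pow}=\mathbb E[\mathrm{TPP}]$ large while keeping $\mathrm{FDR}=\mathbb E[\mathrm{FDP}]$ at most $\alpha\in(0,1)$.

Successive methods have let the score see more of the data. Bates et al. (2023) train it on a separate null sample, Marandon et al. (2024) add the test data, and Liang et al. (2024) add labelled non-nulls. Huo et al. (2025) remove all restrictions. Their framework, ECOT, accepts an arbitrary score for each test point, calibrates it by full permutation, and handles dependence by conditional calibration.

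For a single test point, permutation tests with arbitrary statistics exhaust the valid tests. Does ECOT play the same role for many test points? If it does not, how much power can be gained by leaving it?

### 1.1 Preview of contributions

ECOT compares the $j$-th p-value with $\alpha r_j/m$, where $r_j$ anticipates the number of rejections. Its proof of validity requires $r_j$ to be unchanged when $X_j$ is exchanged with a calibration point. We measure the cost of this requirement in terms of
$$
\Lambda=\min\{m,\alpha(n+1)\}.
$$

(i) **No choice of scores avoids the loss.** We give feature-selection problems on which power $1-o(1)$ is attainable with distribution-free FDR control as $\Lambda\to\infty$. Every ECOT procedure has worst-case power at most $\alpha+O(\log\log\Lambda/\log\Lambda)$ on them. Asymptotically, it does no better than rejecting everything with probability $\alpha$.

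(ii) **More null data need not help.** In a second example, with $n_1=0$ and a known null distribution, one family gives the same separation for every $n\ge m/\alpha$.

(iii) **The rate is sharp.** Let $\Lambda\ge16$. For each symmetric valid procedure we build an ECOT procedure at the same level. Its power is at least of order $\alpha+\log\log\Lambda/\log\Lambda$ whenever the original has power at least $1/2$ and the expected non-null proportion is at most 5%.

### 1.2 Related work

Mary and Roquain (2022) prove impossibility results for a fixed score when the null sample is too small, and Choi (2026) studies the power limits caused by the resolution of conformal p-values. In our examples the null sample suffices for nearly full power, and the bound covers all data-dependent scores. Universality for a single test point is studied by Vovk (2025) and Tibshirani et al. (2026).

Conditional calibration is due to Fithian and Lei (2022), who allow the anticipated number of rejections to depend on all the data. The invariant version is used by Liang et al. (2024), Bai and Jin (2024) and Huo et al. (2025). Uniform improvements of conformal procedures are available through boosting (Lee and Ren, 2024; Lee et al., 2025) and through anchoring, which Ramdas (2026) applies to ECOT. Those results improve a procedure for a given score. To our knowledge, no earlier work bounds the power of ECOT after optimising over all its scores.

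Our competitor applies e-BH (Wang and Ramdas, 2022) to statistics normalised by their permutation average, in the manner of Fithian and Lei (2022) and Vovk (2025). We claim no novelty for that device. Lemma A.2 adapts the contamination argument of Vovk (2025), and Example 2 uses the interpolation property behind Shamir's (1979) secret sharing.

### 1.3 Organisation of the paper

Section 2 defines the procedures being compared. Section 3 gives the examples and Section 4 the matching bound. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Procedures with invariant rejection sizes

Write $Z$ for the list of all covariates. They take values in a standard Borel space and are almost surely distinct, which can be arranged by appending an independent uniform coordinate. A procedure is a function of $Z$ and an independent random seed.

**Assumption 1 (Null exchangeability).** Given the labels and the non-null covariates, $(X_i:i\in\mathcal L_0\cup\mathcal H_0)$ is exchangeable.

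A procedure is *valid* at level $\alpha$ if its FDR is at most $\alpha$ whenever Assumption 1 holds. It is *symmetric* if, for each seed, it ignores the order of the labelled nulls and is equivariant under reordering the test points. Sorting and then randomly shuffling each sample makes any valid procedure symmetric. This preserves validity, and preserves power when the order of the test pairs is uninformative. A distribution is *sparse* if it satisfies Assumption 1 and $\mathbb E|\mathcal H_1|\le m/20$.

### 2.1 The ECOT framework

Choose a calibration set $\mathcal C\subseteq\mathcal L_0$, and let $\Omega_j$ be the group of permutations of $\mathcal C\cup\{j\}$. Let $S^{(j)}$ be any score function built from $Z$, and $S^{(j)}_\sigma$ the one built from the permuted data $Z_\sigma$ with the same seed. ECOT uses
$$
p_j=\frac1{|\Omega_j|}\sum_{\sigma\in\Omega_j}\mathbb I\{S^{(j)}(X_j)\le S^{(j)}_\sigma(X_{\sigma(j)})\}.\tag{1}
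$$
For $l\in\mathcal U\setminus\{j\}$, a modified p-value is obtained by replacing $S^{(j)}(X_j)$ in (1) with the median of $S^{(j)}_\sigma(X_l)$ over $\sigma$. The modified p-value of $j$ is zero. Let $r_j$ be the number of these p-values rejected by the Benjamini–Hochberg (BH) procedure at level $\alpha$. With independent uniform variables $\varepsilon_j$, the output is
$$
\mathcal R=\{j:p_j\le\alpha r_j/m,\ \varepsilon_jr_j\le r\},\tag{2}
$$
where $r$ is the largest integer for which this set has at least $r$ elements. Then $|\mathcal R|=r$. Theorem 1 of Huo et al. (2025) gives $\mathrm{FDR}\le\alpha\mathbb E|\mathcal H_0|/m$ under Assumption 1.

Our upper bound on power uses only the following features.

**Definition 1 (Invariant-size procedure).** A procedure has *invariant sizes at threshold level* $\beta>0$ if, for each seed, there are a set $\mathcal C\subseteq\mathcal L_0$ and functions $p_j\ge0$, $r_j>0$ of $Z$ such that:

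(a) $r_j(Z_\sigma)=r_j(Z)$ for all $\sigma\in\Omega_j$;

(b) for all $u\ge0$, at most a fraction $u$ of the permutations $\sigma\in\Omega_j$ satisfy $p_j(Z_\sigma)\le u$;

(c) every $j\in\mathcal R$ satisfies $p_j\le\beta r_j/m$ and $\varepsilon_jr_j\le|\mathcal R|$.

Here the $\varepsilon_j$ are additional random variables, independent of the data, labels and seed, with $\Pr(\varepsilon_j\le u)\le u$ for all $u\ge0$.

Every ECOT procedure qualifies, including its approach-selection versions and the earlier methods it contains. The homogeneous and deterministic pruning rules of Bai and Jin (2024) are also allowed.

### 2.2 A competitor: the swap correction

Let $\mathcal A$ be a symmetric procedure, not necessarily valid. Let $Z^{ij}$ be the data with $X_i$ and $X_j$ exchanged, so that $Z^{jj}=Z$. Keeping the seed fixed, define
$$
w_j=\frac{\mathbb I\{j\in\mathcal A\}}{1\vee|\mathcal A|},\qquad
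g_j=\frac m{n+1}\sum_{i\in\mathcal L_0\cup\{j\}}w_j(Z^{ij}).
$$
For $\gamma>0$, let $\mathcal A^\gamma\subseteq\mathcal A$ be the output of BH at level $\gamma$ on the $|\mathcal A|$ numbers $(g_j:j\in\mathcal A)$. This procedure is symmetric, and by Lemma A.1 its FDR is at most $\gamma\mathbb E|\mathcal H_0|/m$. Each exchanged dataset contributes to $g_j$ through its own rejection count, whereas ECOT uses one number $r_j$ for all of them.

## 3 Problems on which every score fails

Fix an integer $T\ge3$ with $\Lambda\ge20T^{8T}$, and set
$$
\delta=\alpha/T^2,\qquad q_t=T^{8t}/\Lambda\le1/20,\qquad t=1,\dots,T.
$$
In both examples the expected non-null proportion is $q_t$ for an unknown *scale* $t$. The data contain *witnesses*, each of which *covers* a set of test points. Every covariate also carries an independent uniform coordinate, which we suppress.

**Example 1 (Feature selection).** Let $n_1$ be arbitrary and $a_t=(1-q_t)^nq_t^{n_1}$. Since $a_t\le1/(nq_t)\le2\alpha/T^8\le\delta$, the integer $K_t=\lfloor\delta/a_t\rfloor$ satisfies
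$$
\delta_t:=K_ta_t\in[\delta/2,\delta].
$$
The covariate consists of independent binary features. For each $t$, there are $K_t$ features of scale $t$, each equal to one with probability $q_t$. The label $Y$ equals one unknown feature $\theta$, which indexes the family. Test pairs are i.i.d., and the labelled samples are drawn independently from the laws of $X$ given $Y=0$ and $Y=1$.

A witness is a feature that agrees with every observed label. It covers the test points at which it equals one.

**Example 2 (Points on a curve).** Suppose $n_1=0$ and $\alpha(n+1)\ge m$, so that $k_t:=mq_t=T^{8t}$. Choose finite fields $\mathbb F_t$, with orders that are powers of two, such that
$$
\delta_t:=\binom m{k_t}\Big/|\mathbb F_t|\in[\delta/2,\delta].
$$
A null covariate $((u_s,v_s))_{s\le T}$ is uniform on $\prod_s\mathbb F_s^2$. The family is indexed by a scale $t$ and a polynomial $f$ over $\mathbb F_t$ of degree at most $k_t-2$. A non-null covariate is generated like a null one, except that $v_t=f(u_t)$. The set $\mathcal H_1$ is a uniform $k_t$-subset of $\mathcal U$, and the covariates are independent given the labels.

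A witness of scale $s$ is a set of $k_s$ test points whose coordinates $u_s$ are distinct and whose pairs $(u_s,v_s)$ lie on the graph of a polynomial of degree at most $k_s-2$. It covers its own elements.

In either example, let $\mathcal A$ reject the covered points if there is exactly one witness, and nothing otherwise.

**Theorem 1.** *Let $T\ge3$ and $\Lambda\ge20T^{8T}$. The following statements hold for the family in Example 1. They also hold for the family in Example 2 when $n_1=0$ and $\alpha(n+1)\ge m$.*

*(i) The deterministic procedure $\mathcal A^\alpha$ is valid at level $\alpha$ and has $\mathrm{Pow}\ge1-4/T$ at every member of the family.*

*(ii) Every invariant-size procedure with threshold level $\beta\le T\alpha$ satisfies, at some member of the family,*
$$
\mathrm{Pow}\le\mathrm{FDR}+10/T .
$$
*In particular, every ECOT procedure at level $\alpha$ has worst-case power at most $\alpha+10/T$.*

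The idea is as follows. The observed data usually contain only the true witness, but the exchanged datasets $Z^{ij}$ together contain many false ones at every scale. An invariant $r_j$ therefore carries almost no information about the true scale. If it is too small, the p-value misses its threshold. If it is too large, the discovery is pruned. A smaller calibration set leaves fewer exchanges, but it also coarsens the p-values, and its size can be tuned to at most one scale.

**Remark 1.** When $T\ge1/\alpha$, part (ii) covers ECOT at every nominal level $\beta<1$ and bounds its worst-case power by $\beta+10/T$. It also covers rescaling the p-values by any null-proportion estimate that is at least $1/T$, provided the sizes remain invariant.

**Remark 2.** In Example 1 with $n=m$ and $n_1=0$, there are at most $T\exp(2T^{8T}/\alpha)$ features. For fixed $\alpha$, letting $T$ grow slowly gives the separation between $1-o(1)$ and $\alpha+o(1)$ with at most $n$ features. In Example 2, neither the null nor the alternative laws depend on $n$.

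## 4 The sharp worst-case power of ECOT

The remainder in Theorem 1 vanishes slowly. The next result shows that no sparse example can improve the order of the bound.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $\Lambda\ge16$, and let $\mathcal A$ be symmetric and valid at level $\alpha$. There is an ECOT procedure $\mathcal R$ at level $\alpha$, with $\mathcal C=\mathcal L_0$ and randomised scores, such that for every sparse distribution*
$$
\mathrm{Pow}(\mathcal A)\ge\frac12\quad\Longrightarrow\quad
\mathrm{Pow}(\mathcal R)\ge c_0\Big(\alpha+\frac{\log\log\Lambda}{\log\Lambda}\Big).
$$

Guessing the rejection count to within a factor of two would give order $1/\log\Lambda$. The extra factor comes from the FDR budget. A range of counts that uses little of the budget can be served by a single $r_j$, and only a few ranges can use much of it.

Fix $n,n_1,m$ and $\alpha$. Call a nonempty family $\mathcal P$ of sparse distributions, on any covariate space, *solvable* if some symmetric procedure valid at level $\alpha$ has power at least $1/2$ throughout $\mathcal P$.

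**Corollary 1.** *If $\Lambda$ exceeds an absolute constant, then*
$$
\inf_{\mathcal P\text{ solvable}}\ \sup_{\mathcal R\text{ ECOT at level }\alpha}\ \inf_{P\in\mathcal P}\mathrm{Pow}_P(\mathcal R)\ \asymp\ \alpha+\frac{\log\log\Lambda}{\log\Lambda},
$$
*with absolute implied constants.*

## 5 Concluding Remarks

Once scores are unrestricted, the testing step can still account for almost the whole difference between trivial and full power. This conclusion has three limits. First, the examples are worst cases, tuned so that the true witness is only just identifiable, and our constants require enormous samples. They do not predict losses in typical applications. Second, Theorem 1(ii) does not address averaged or boosted e-values, anchoring, or calibration sets containing non-nulls. Third, the scores in Theorem 2 use the order of the calibration sample as a source of randomness, and serve to establish sharpness rather than as a practical proposal.

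## A Technical details

Throughout, $k=|\mathcal H_1|$ and $m_0=m-k$.

### A.1 Auxiliary lemmas

**Lemma A.1.** *Let $\mathcal A$ be symmetric and put $w_j^\gamma=\mathbb I\{j\in\mathcal A^\gamma\}/(1\vee|\mathcal A^\gamma|)$. Then*
$$
\sum_{i\in\mathcal L_0\cup\{j\}}w_j^\gamma(Z^{ij})\le\frac{\gamma(n+1)}m,\qquad
|\mathcal A\setminus\mathcal A^\gamma|\le\frac2\gamma\sum_{j\in\mathcal A}\min(g_j,\gamma).
$$
*Under Assumption 1, $\mathrm{FDR}(\mathcal A^\gamma)\le\gamma\mathbb E[m_0]/m$.*

**Proof.** By symmetry, $g_j$ takes the same value on all the datasets $Z^{ij}$. If that value is zero, the first sum vanishes. Otherwise, $j\in\mathcal A^\gamma$ implies $g_j\le\gamma|\mathcal A^\gamma|/|\mathcal A|$, so $w_j^\gamma\le\gamma w_j/g_j$. Summing over the exchanges gives the first inequality. Given labels with $Y_j=0$, each $Z^{ij}$ has the law of $Z$. Hence $w_j^\gamma$ has conditional mean at most $\gamma/m$, which gives the FDR bound.

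Let $a=|\mathcal A|$ and $r=|\mathcal A^\gamma|$. For $r<s\le a$, the $s$-th smallest of $(g_j:j\in\mathcal A)$ exceeds $\gamma s/a$. Thus
$$
\sum_{j\in\mathcal A}\min(g_j,\gamma)\ge\sum_{s=r+1}^a\frac{\gamma s}{a}\ge\frac{\gamma(a-r)}2.\qquad\square
$$

If a procedure makes $D$ true and $V$ false discoveries, and $k\ge1$, then for every $a>0$,
$$
\min(aV,D)/k\le(a+1)\,\mathrm{FDP}.\tag{A.1}
$$
This is trivial for $D=0$. Otherwise the left side is at most $\min(aV/D,1)$, which is at most $(a+1)V/(V+D)$ in each of the cases $aV\le D$ and $aV>D$.

**Lemma A.2.** *If $\mathcal A$ is symmetric and valid at level $\alpha$, then under Assumption 1*
$$
\mathrm{Pow}(\mathcal A^\gamma)\ge\mathrm{Pow}(\mathcal A)-3\alpha-4e\alpha/\gamma-\Pr(k>m/2).
$$

**Proof.** Condition on the labels, the non-null covariates, and the unordered set $G_0$ of all $n+m_0$ null covariates. The conditional law satisfies Assumption 1, and the labelled nulls form a uniform $n$-subset of $G_0$. It suffices to bound the conditional loss by $3\alpha+4e\alpha/\gamma$ when $1\le k\le m/2$.

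Let $G_1$ be the set of non-null test covariates. For any arrangement of $G_0\cup G_1$ over $\mathcal L_0\cup\mathcal U$, symmetry lets us write $g_j=g(B_j)$. Here $B_j=\{X_i:i\in\mathcal L_0\cup\{j\}\}$, and the function $g$ depends on the seed but not on $j$.

For $1\le t\le k$, choose a uniform $t$-subset $\Gamma$ of $G_1$. Declare its positions null and shuffle $G_0\cup\Gamma$ uniformly over all null positions. Validity under this new law gives
$$
\frac{m_0+t}m\,\mathbb E\,g(B)\le\alpha,\tag{A.2}
$$
where $B$ is a uniform $(n+1)$-subset of $G_0\cup\Gamma$. Put $x=(n+1)/(m_0+1)$ and
$$
\pi_t=\binom{n+m_0}n\Big/\binom{n+m_0+t}n=\prod_{s=1}^t\frac{m_0+s}{n+m_0+s}\ge(1+x)^{-t}.
$$
The event $|B\cap\Gamma|=1$ has probability $t(n+1)\pi_t/(m_0+t)$. Given this event, $B$ consists of a uniform $n$-subset of $G_0$ and an independent uniform element of $G_1$. Hence (A.2) implies that, under the original conditional law,
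$$
\bar g:=\mathbb E\Big[\frac1k\sum_{j\in\mathcal H_1}g_j\Big]\le\frac{\alpha m}{t(n+1)\pi_t}\le2\alpha\,\frac{(1+x)^t}{tx}.
$$

If $kx\ge1$, take $t=\lceil1/x\rceil\le k$. The function $y\mapsto(1+y)^t/(ty)$ is nonincreasing while $(t-1)y\le1$, and hence on $[1/t,x]$. Therefore $\bar g\le2\alpha(1+1/t)^t\le2e\alpha$. By Lemma A.1, the correction removes at most $\min(2V,D)+(2/\gamma)\sum_{j\in\mathcal H_1}g_j$ true discoveries. By (A.1), the loss of power is at most $3\alpha+4e\alpha/\gamma$.

If $kx<1$, take $t=k$, so that every hypothesis is null under the new law. With probability $\pi_k\ge1/e$ the labelled null sample avoids $G_1$, and it is then a uniform $n$-subset of $G_0$. Validity gives $\Pr(\mathcal A\ne\emptyset)\le e\alpha$ under the original conditional law, so the loss is below $3\alpha$. $\square$

**Lemma A.3.** *For each $j$, let a list $L_j\subseteq B_j$ and an integer $r_j\in\{1,\dots,m\}$ be functions of the seed, the unordered set $B_j$, and the covariates outside $\mathcal L_0\cup\{j\}$. There is an ECOT procedure with $\mathcal C=\mathcal L_0$, auxiliary sizes $r_j$, and*
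$$
p_j=\begin{cases}W|L_j|/(n+1),&X_j\in L_j,\\ 1,&\text{otherwise.}\end{cases}
$$
*Under Assumption 1, $W$ is uniform on $\{1/n!,2/n!,\dots,1\}$, conditionally on the seed, the labels, the unordered labelled null sample and all other covariates.*

**Proof.** Fix a measurable total order on the covariate space. Let $n!\,W$ be the lexicographic rank of the permutation that sorts the labelled nulls. Exchangeability gives its conditional law.

Define $S^{(j)}$ to be $2-W$ on $L_j$, zero on $B_j\setminus L_j$, three on the first $r_j-1$ other test points, and $-1$ elsewhere. Under a uniform $\sigma\in\Omega_j$, the point in position $j$ is uniform on $B_j$, and the recomputed $W$ is uniform and independent of that point. Substitution in (1) gives the stated $p_j$. Exactly $r_j$ modified p-values are zero and the rest are one, so BH rejects $r_j$ of them. $\square$

### A.2 Proof of Theorem 1

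**(i) Power of the competitor.** Validity follows from Lemma A.1. Fix a member of the family, of scale $t$.

In Example 1, the feature $\theta$ is a witness covering exactly $\mathcal H_1$. In Example 2, $\mathcal H_1$ is a witness unless two of its coordinates $u_t$ coincide. Since $\binom m{k_t}\ge20^{k_t}\ge k_t^2$, this has probability at most
$$
k_t^2/|\mathbb F_t|\le\delta.\tag{A.3}
$$
The expected number of other witnesses is at most $\sum_s\delta_s\le T\delta$. In Example 1 this holds because the other features are independent of the labels. In Example 2, every other candidate set of scale $s$ contains a point whose $v_s$ is uniform given all remaining coordinates, and at most one value makes the set a witness. Consequently
$$
\Pr(\mathcal A\ne\mathcal H_1)\le(T+1)\delta .
$$

Now condition on the labels, and fix $j\in\mathcal H_1$ and $i\in\mathcal L_0$. The quantity $w_j(Z^{ij})$ is at most the sum, over witnesses of $Z^{ij}$ covering $j$, of the reciprocal of the number of points covered. We bound the expected contribution of scale $s$.

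In Example 1, $\theta$ contributes nothing, and the other features contribute at most
$$
\delta_sq_s\,\mathbb E\Big[\frac1{1+\mathrm{Bin}(m-1,q_s)}\Big]\le\frac{\delta_s}m.
$$
In Example 2, position $j$ now holds a null point, so the contribution is at most $\binom{m-1}{k_s-1}/(k_s|\mathbb F_s|)=\delta_s/m$.

Thus the terms with $i\in\mathcal L_0$ contribute at most $T\delta$ to the conditional mean of $g_j$. On $\{\mathcal A=\mathcal H_1\}$ the remaining term equals $m/((n+1)k)$. In both examples, $\Pr(k=0)\le e^{-mq_t}\le T^{-8}$ and $\mathbb E[\mathbb I\{k\ge1\}/k]\le2/(mq_t)$. The second inequality of Lemma A.1 now gives
$$
1-\mathrm{Pow}(\mathcal A^\alpha)\le T^{-8}+(T+1)\delta+\frac2\alpha\Big(T\delta+\frac2{(n+1)q_t}\Big)
\le\frac3T+\frac1{T^2}+\frac5{T^8}\le\frac4T .
$$

**(ii) The bound for invariant sizes.** Let $P_t$ be the uniform mixture of the members of scale $t$, and let $P_{t,j}=P_t(\,\cdot\mid Y_j=1)$. It suffices to prove
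$$
\frac1T\sum_{t=1}^T\big(\mathrm{Pow}_{P_t}-\mathrm{FDR}_{P_t}\big)\le\frac{10}T.\tag{A.4}
$$
Both criteria are expectations, so we may fix the seed. This fixes $\mathcal C$, and we write $c=|\mathcal C|$.

*Step 1: reduction to one hypothesis.* Put $\kappa=mq_t\ge T^8$. Under $P_t$ we have $\mathbb Ek=\kappa$ and $\mathrm{Var}(k)\le\kappa$. Always $\mathrm{TPP}-\mathrm{FDP}\le\mathrm{TPP}(1-\mathrm{FDP})$.

If $|\mathcal R|>T\kappa$, this product is at most $k/(T\kappa)$. Otherwise we bound it by
$$
\mathrm{TPP}\le|\mathcal R\cap\mathcal H_1|/\kappa+|1-k/\kappa|,
$$
where the last term has mean at most $\kappa^{-1/2}\le1/T$. In this second case, Definition 1(c) shows that a rejected $j$ has $\varepsilon_j\le1/T$ or $r_j\le T^2\kappa$. Since $P_t(Y_j=1)=q_t$,
$$
\mathrm{Pow}_{P_t}-\mathrm{FDR}_{P_t}\le\frac3T+\frac1m\sum_{j\in\mathcal U}P_{t,j}(E_{t,j}),\qquad
E_{t,j}=\{p_j\le\beta r_j/m,\ r_j\le T^2mq_t\}.
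$$
It remains to show that $\sum_tP_{t,j}(E_{t,j})\le7$ for each $j$.

*Step 2: a reference law common to all scales.* Under $Q$, let all covariates be i.i.d., from the marginal law of $X$ in Example 1 and from the null law in Example 2. Fix $t$ and $j$. Let $N$ count the witnesses of scale $t$ covering $j$, and put $\lambda=\delta_tq_t$. For every event $E$ determined by $Z$,
$$
P_{t,j}(E)\le T^{-2}+\mathbb E_Q[N\mathbb I_E]/\lambda.\tag{A.5}
$$

In Example 1, the law of $Z$ given $\theta$ and $Y_j=1$ is $Q$ conditioned on $\theta$ being a witness covering $j$. That event has probability $\lambda/K_t$, so the mixture has density exactly $N/\lambda$.

In Example 2, condition on $\mathcal H_1=G\ni j$. When the coordinates $u_t$ in $G$ are distinct, the values of a uniform $f$ at these coordinates are uniform on a hyperplane of $\mathbb F_t^{k_t}$. The law restricted to this event therefore has $Q$-density $|\mathbb F_t|\,\mathbb I\{G\text{ is a witness}\}$. Averaging over $G$ gives $N/\lambda$, and (A.3) bounds the omitted mass. This proves (A.5).

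Next put $M=\sum_{i\in\mathcal C\cup\{j\}}N(Z^{ij})$ and $\mu=(c+1)\lambda$. Then
$$
\mathbb E_QM\le\mu,\qquad\mathbb E_Q[M(M-1)]\le\mu^2,\qquad\mathbb E_Q[N(N-1)]\le\lambda^2.\tag{A.6}
$$
In Example 1, $M$ is a sum of indicators indexed by a feature and an index $i$, each of mean $\lambda/K_t$. Two of them are mutually exclusive if they share the feature, and independent otherwise.

In Example 2, the indicators correspond to $(c+1)\binom{m-1}{k_t-1}$ different sets of $k_t$ observations. Each has mean at most $1/|\mathbb F_t|$. A product of two has mean at most $1/|\mathbb F_t|^2$, because one set contains a point outside the other.

These facts give the first two bounds in (A.6). The third is the second with $\mathcal C=\emptyset$.

*Step 3: scales at which $\mathcal C$ is too small.* Put $\nu_t=\alpha(c+1)q_t$, and suppose $\nu_t\le T^{-4}$. The law $P_{t,j}$ is invariant under permutations of $\mathcal C$, which form a subgroup of $\Omega_j$ of index $c+1$. Averaging over this subgroup and using Definition 1(b) gives $P_{t,j}(p_j\le u)\le(c+1)u$. Therefore
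$$
P_{t,j}(E_{t,j})\le(c+1)\beta T^2q_t\le T^3\nu_t\le1/T.
$$

*Step 4: scales at which $r_j$ is uninformative.* Suppose $\nu_t\ge T^4$, and let $I_t=(T^{-4}mq_t,\ T^2mq_t]$. On $E_{t,j}$, either $p_j\le u:=\alpha q_t/T^3$ or $r_j\in I_t$.

Definition 1(b) gives $Q(p_j\le u)\le u$. Since $N\mathbb I_E\le\mathbb I_E+N(N-1)$, it follows from (A.5) and (A.6) that
$$
P_{t,j}(p_j\le u)\le T^{-2}+u/\lambda+\lambda\le2/T+2/T^2.
$$

The event $E=\{r_j\in I_t\}$ and the law $Q$ are both invariant under $\Omega_j$. Hence $\mathbb E_Q[N\mathbb I_E]/\lambda=\mathbb E_Q[M\mathbb I_E]/\mu$. The same identity for the whole sample space, together with (A.5), shows that $\mathbb E_QM/\mu\ge1-T^{-2}$. Since $\mu\ge\nu_t/(2T^2)\ge T^2/2$, (A.6) gives
$$
\mathbb E_Q(M/\mu-1)^2\le1/\mu+2/T^2\le4/T^2.
$$
By (A.5) and the Cauchy–Schwarz inequality, $P_{t,j}(E)\le Q(E)+2/T+1/T^2$. As $T\ge3$, we obtain
$$
P_{t,j}(E_{t,j})\le Q(r_j\in I_t)+5/T.
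$$

*Step 5: summation.* Since $\nu_{t+1}=T^8\nu_t$, at most one scale is covered by neither Step 3 nor Step 4. The intervals $I_t$ are disjoint, so
$$
\sum_tP_{t,j}(E_{t,j})\le1+\sum_tQ(r_j\in I_t)+5\le7.
$$
This proves (A.4). $\square$

### A.3 Proof of Theorem 2

Set $\gamma=110\alpha$, $\mathcal A'=\mathcal A^\gamma$ and $b=\gamma(n+1)/m$. Lemmas A.1 and A.2 do not require $\gamma<1$.

*Step 1: candidates.* For $i\in\mathcal L_0\cup\{j\}$, call $X_i$ a *candidate* for $j$ if $j\in\mathcal A'(Z^{ij})$. Its *size* is $s_i=|\mathcal A'(Z^{ij})|$. By symmetry, the candidates and their sizes depend only on the information allowed in Lemma A.3. The point $X_j$ is a candidate exactly when $j\in\mathcal A'$, and its size is then $|\mathcal A'|$.

Lemma A.1 gives $\sum1/s_i\le b$, the sum being over the candidates for $j$. Every size is therefore at least $\max(1,1/b)\ge m/(110\Lambda)$. The sizes fall into $J=\lfloor\log_2(110\Lambda)\rfloor+1$ *classes*
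$$
(m2^{-d-1},\,m2^{-d}],\qquad d=0,\dots,J-1.
$$
Group consecutive classes into *blocks* of length $\ell=\lceil\frac12\log_2J\rceil$, the last possibly shorter.

A block is *heavy* for $j$ if its candidates contribute more than $b2^{-\ell}$ to $\sum1/s_i$, and *light* otherwise. For each $j$, at most $h=\ell2^\ell$ classes lie in heavy blocks. Call these the heavy classes for $j$.

*Step 2: the procedure.* Using fresh randomness shared by all $j$, choose one of the following rules with probability $1/3$ each, and apply Lemma A.3.

1. Choose a block uniformly. If it is light for $j$, let $L_j$ consist of its candidates. Otherwise let $L_j=\emptyset$.
2. Mark each class independently with probability $1/(4h)$. If exactly one heavy class for $j$ is marked, let $L_j$ consist of its candidates. Otherwise let $L_j=\emptyset$.
3. Let $L_j=B_j$ and $r_j=m$.

Under Rules 1 and 2, put $r_j=\lceil s_{\min}/4\rceil$, where $s_{\min}$ is the smallest size in $L_j$. Put $r_j=1$ if $L_j$ is empty.

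Sizes within a block differ by a factor of at most $2^\ell$, and sizes within a class by a factor of at most two. Under either rule, a nonempty list therefore satisfies
$$
|L_j|\le2b\,s_{\min}\le8b\,r_j .
$$
Let $F=\{j:X_j\in L_j\}$, which under these two rules is a subset of $\mathcal A'$. For $j\in F$,
$$
p_j\le880\,W\alpha r_j/m,\qquad r_j\le\lceil|\mathcal A'|/4\rceil,
$$
and $p_j=1$ for $j\notin F$. It follows from (2) that
$$
W\le1/880\ \text{ and }\ |F|\ge|\mathcal A'|/4\quad\Longrightarrow\quad\mathcal R=F.\tag{A.7}
$$

*Step 3: the probability of retaining a quarter.* Fix the data and the seed of $\mathcal A$, and suppose $\mathcal A'\ne\emptyset$. Consider the block containing $|\mathcal A'|$.

If this block is light for at least half of the indices in $\mathcal A'$, Rule 1 chooses it with probability $1/\lceil J/\ell\rceil$. Then $|F|\ge|\mathcal A'|/2$.

Otherwise it is heavy for more than half of them. Rule 2 marks the class of $|\mathcal A'|$ with probability $1/(4h)$. Given this, each such index is missing from $F$ with probability at most $1/4$, by a union bound over its other heavy classes. By Markov's inequality, at least half of these indices belong to $F$ with conditional probability at least $1/2$.

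Thus one of Rules 1 and 2 is used and gives $|F|\ge|\mathcal A'|/4$ with probability at least
$$
\varphi=\frac13\min\Big\{\frac1{\lceil J/\ell\rceil},\frac1{8h}\Big\}\ge c_1\frac{\log\log\Lambda}{\log\Lambda}.
$$
Here $c_1>0$ is absolute, because $h\le2\ell\sqrt J$ and $\ell^2=O(\sqrt J)$. Since $\Lambda\ge16$ implies $n\ge16$, we also have $\Pr(W\le1/880)\ge1/1760$. By symmetry and Lemma A.3, $W$ is independent of the labels, the chosen rule and $(\mathcal A,\mathcal A',F)$.

*Step 4: power.* Let $D,V$ count the true and false discoveries of $\mathcal A$, and let $D'\le D$ and $V'\le V$ count those of $\mathcal A'$. On the event in (A.7),
$$
|\mathcal R\cap\mathcal H_1|\ge\tfrac14(D'-3V')_+\ge\tfrac14\big(D'-\min(3V,D)\big)_+.
$$
By (A.1), on that event $\mathrm{TPP}(\mathcal R)\ge\frac14\big(\mathrm{TPP}(\mathcal A')-4\,\mathrm{FDP}(\mathcal A)\big)_+$. Hence
$$
\mathrm{Pow}(\mathcal R)\ge\frac{\varphi}{7040}\big(\mathrm{Pow}(\mathcal A')-4\alpha\big).
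$$
Sparsity gives $\Pr(k>m/2)\le1/10$. If $\mathrm{Pow}(\mathcal A)\ge1/2$ and $\alpha\le1/40$, Lemma A.2 yields
$$
\mathrm{Pow}(\mathcal A')-4\alpha\ge\frac12-7\alpha-\frac{4e}{110}-\frac1{10}\ge\frac1{10}.
$$

Finally, Rule 3 rejects everything when $W\le\alpha$. This has probability at least $\alpha/2$, since $\alpha\,n!\ge1$. As $\Pr(k\ge1)\ge\mathrm{Pow}(\mathcal A)\ge1/2$, we obtain $\mathrm{Pow}(\mathcal R)\ge\alpha/12$ for every $\alpha$.

Averaging the two lower bounds proves the theorem for $\alpha\le1/40$. For $\alpha>1/40$ the second bound alone suffices, because $\log\log\Lambda/\log\Lambda<1$. $\square$

### A.4 Proof of Corollary 1

The lower bound is Theorem 2. For the upper bound, let $T$ be the largest integer with $20T^{8T}\le\Lambda$. For large $\Lambda$ we have $T\ge8$ and $T\asymp\log\Lambda/\log\log\Lambda$. The family in Example 1 is sparse, and it is solvable by Theorem 1(i). By Theorem 1(ii), the minimax power of ECOT over it is at most $\alpha+10/T$. $\square$
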